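# What a Shared Dictionary Keeps: Sharp Limits for Low Rank Multi-View Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low Rank Multi-View Learning makes CCA between long contexts affordable by first passing every word through one low dimensional dictionary. This step is lossless for a hidden Markov model with few states. We determine what it costs when the text is only assumed to be stationary. Of the top canonical correlation between $h$ past and $h$ future words, the best $d$-dimensional dictionary, applied to $2h$ words on each side, keeps a worst-case fraction of order $\sqrt{\log d/\log h}$. For large $d$ we find the fraction exactly, and it is a staircase: it tends to $3/5$ throughout the range $h^{1/2}\ll d\ll h$, to $9/(5+4\sqrt{13})$ throughout $h^{1/3}\ll d\ll h^{1/2}$, and so on. We also treat the top $k$ correlations. Finally, if one word is skipped between the two contexts, every dictionary with $d<h$ can lose almost everything.

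## 1 Introduction and Related Work

Dhillon, Foster and Ungar [1] learn word embeddings from the Canonical Correlation Analysis (CCA) of left and right contexts. Their method, LR-MVL, first replaces each context word by a short vector, using the same "eigenfeature dictionary" at every position. They justify this for text from a hidden Markov model (HMM) whose rank equals the dimension of the dictionary.

Sharing the dictionary is a real restriction. A single canonical variate can use a different feature of the word at each of its $h$ positions, and the features can matter only through cancellations among them. How much correlation survives when there is no small hidden state?

The closest work is of two kinds:

1. *Shared projections of sequences.* The guarantees for CCA embeddings in [1, 2, 3] assume a latent-state model. Dynamical Components Analysis [4] optimizes a shared projection for past–future dependence without such a model, but gives no bound on the loss. Tegmark [5] studies the cost of using one projection for two time points.

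2. *Scalar versus matrix conditions in harmonic analysis.* A positive angle between past and future is characterized by a matrix $A_2$ condition [6], which does not follow from its scalar versions [7]. Related gaps between operator-valued BMO norms have been quantified in terms of the ambient dimension [8, 9]. For nearly uncorrelated sequences and constant $d$, a $\sqrt{\log h}$ bound can be derived from the row and column splitting behind the noncommutative Paley inequality [10]. We do not claim that special case as new.

To our knowledge, no earlier result covers arbitrary stationary sequences or gives the trade-off between $d$ and $h$. Our bounds for the top correlation do both, with no dependence on the vocabulary, the mixing rate or the conditioning of the covariances.

Section 2 recalls the tools we need. Section 3 states the guarantees, Section 4 describes the texts that show they are sharp, and Section 5 concludes. All proofs are in the supplementary material.

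## 2 Brief Review: CCA and Hankel Forms

The *canonical correlations* of two subspaces of an inner product space are the singular values of the matrix of inner products between orthonormal bases of the two [11]. We list them in decreasing order and pad with zeros. The singular vectors give the *canonical pairs*. For a matrix $X$, let $\|X\|_{(k)}$ be the $\ell_2$ norm of its $k$ largest singular values. This is a norm, and Ky Fan's inequality gives $\|[X\ Y]\|_{(k)}^2\le\|X\|_{(k)}^2+\|Y\|_{(k)}^2$.

A finitely supported sequence $C=(C_l)_{l\ge0}$ of square matrices defines the block Hankel matrix $\Gamma_C=(C_{i+j})_{i,j\ge0}$. A *symbol* of $\Gamma_C$ is a bounded matrix function $\Phi$ on the unit circle with $\int\zeta^l\Phi=C_l$ for all $l\ge0$, where integrals are normalized. Writing $u(\zeta)=\sum_iu_i\zeta^i$, we have
$$\sum_{i,j}u_i^TC_{i+j}v_j=\int u^T\Phi v .$$
The Nehari–Page theorem [12] states that $\|\Gamma_C\|$ is the minimum of $\|\Phi\|_\infty$ over all symbols.

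## 3 Dictionaries for Arbitrary Stationary Text

### 3.1 The setting

**Assumption 1.** *The text $(w_t)_{t\in\mathbb Z}$ is a stationary sequence over a finite vocabulary.*

Let $\mathcal V$ be the space of mean-zero real functions of one word. A *filter* is a finitely supported sequence $x=(x_t)$ with values in $\mathcal V$. It stands for the random variable $\sum_tx_t(w_t)$. We write $\langle x,y\rangle$ for covariance, $\|x\|^2$ for variance, and $|x|^2=\sum_t\mathbb E\,x_t(w_0)^2$. Intervals are intervals of integers.

**Definition 1.** *A dictionary is a subspace $\mathcal A\subseteq\mathcal V$. Let $\rho_j(h,\mathcal A)$ be the $j$th canonical correlation between the $\mathcal A$-valued filters on $[-h,0)$ and those on $[0,h)$. Put $\rho_j(h)=\rho_j(h,\mathcal V)$.*

In the notation of [1], $\mathcal A$ is spanned by the centered columns of $\mathbf A$. We count the current word as part of the future, whereas [1] leaves it out of both contexts. Section 4.3 treats that convention.

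**Definition 2.** *The retention of $d$-dimensional dictionaries is*
$$r(d,h)=\inf_{\text{texts with }\rho_1(h)>0}\ \ \sup_{\dim\mathcal A\le d}\ \frac{\rho_1(2h,\mathcal A)}{\rho_1(h)} .$$

The reduced contexts are allowed to be twice as long, which costs only $2hd$ coordinates per side. Our upper bounds on retention hold however long they are.

It is convenient to add a ridge, replacing $\|x\|^2$ by $\|x\|^2+\lambda|x|^2$. The inner product is then positive definite and still shift invariant. Cross-covariances do not change. By the min–max principle, each $\rho_j(h,\mathcal A)$ therefore decreases continuously from its original value to $0$ as $\lambda$ grows from $0$ to $\infty$. Lemmas 1 and 2 refer to any such inner product with $\lambda>0$.

### 3.2 Building the dictionary

The construction has three steps:

- Handle a short window $g$ exactly. The values of its top $k$ canonical pairs span a dictionary of dimension at most $2kg$, which preserves $\rho_1(g),\dots,\rho_k(g)$.
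- Lengthen the window repeatedly by a factor $D$, and bound the gain at each step by a partial correlation.
- Reproduce that partial correlation as an ordinary correlation, using a dictionary made from a few Fourier coefficients of its canonical pair.

Fix $1\le g<g'\le h$, and let $M$ be $[0,g)$ or $[-g,0)$. Split $[-g',g')$ into consecutive intervals $I_-,M,I_+$. Consider the filters on $I_-\cup M$ and the filters on $M\cup I_+$, keeping in each case those orthogonal to all filters on $M$. The canonical correlations of these two spaces are the *partial correlations*. We denote them by $\gamma_j^+$ and $\gamma_j^-$ for the two choices of $M$.

Define
$$z_1=1,\qquad z_n=\frac{z_{n-1}+2\sqrt{z_{n-1}^2+3}}{3}.\tag{1}$$

**Lemma 1.** *(a) For every $k$,*
$$\sum_{j\le k}\rho_j(g')^2\le\sum_{j\le k}\left[\rho_j(g)^2+(\gamma_j^+)^2+(\gamma_j^-)^2\right].$$
*(b) If $\gamma_1^\pm\le\delta$ and $\rho_1(g)\le z_{n-1}\delta$, then $\rho_1(g')\le z_n\delta$.*

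Let $\sigma(\rho)=\rho/\sqrt{1-\rho^2}$.

**Lemma 2.** *Let $k,m\ge1$ be integers, $g'\le Dg$ and $K\ge1/(1-\rho_1(h)^2)$. Put $\tau=6D/m$; if $m=1$ and $D=2$, one may instead put $\tau=11/12$. For either choice of $M$,*
$$(1-K\tau)\Big(\sum_{j\le k}\sigma(\gamma_j)^2\Big)^{1/2}\le\sqrt{2-\tfrac1k}\,\big(1+(K^2-1)\tau\big)\sup_{\dim\mathcal A\le2mk}\Big(\sum_{j\le k}\sigma(\rho_j(2h,\mathcal A))^2\Big)^{1/2}.$$

For $k=1$ and $m\gg K^2D$, Lemma 2 says that a dictionary of dimension $2m$ captures almost the whole partial correlation, however large $g$ is.

### 3.3 How much is retained

**Theorem 1.** *Fix $n\ge2$. If $h/d^{n-1}\to\infty$ and $h/d^n\to0$, then $r(d,h)\to1/z_n$.*

| Dictionary dimension | Limit of $r(d,h)$ |
|---|---|
| $h^{1/2}\ll d\ll h$ | $3/5$ |
| $h^{1/3}\ll d\ll h^{1/2}$ | $9/(5+4\sqrt{13})\approx0.463$ |
| $h^{1/4}\ll d\ll h^{1/3}$ | $\approx0.390$ |
| $h^{1/n}\ll d\ll h^{1/(n-1)}$ | $1/z_n\sim1/\sqrt{2n}$ |

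Table 1: The retention staircase.

Thus $h^{0.51}$ dimensions asymptotically keep 60% of the top correlation of every text, and $h^{0.99}$ dimensions guarantee no more. The next theorem covers all dictionary sizes from $2$ to $h$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for $2\le d\le h$,*
$$c_0\sqrt{\frac{\ln d}{\ln h}}\ \le\ r(d,h)\ \le\ \frac{1+\sqrt{1+\ln d}}{\sqrt{\ln h}} .$$

In particular, two numbers per word always keep a fraction of order $1/\sqrt{\ln h}$. The same law governs the top $k$ correlations when the largest one is bounded away from $1$.

**Theorem 3.** *Let $k\ge1$ and $D,h\ge2$ be integers, and suppose $K=1/(1-\rho_1(2h)^2)$ is finite. Then*
$$\sup_{\dim\mathcal A\le25K^2Dk}\ \sum_{j\le k}\rho_j(2h,\mathcal A)^2\ \ge\ \frac{1}{36K\lceil\ln h/\ln D\rceil}\sum_{j\le k}\rho_j(h)^2 .$$
*Conversely, there are texts with $K$ arbitrarily close to $1$ for which no dictionary of dimension $Dk$ keeps more than a fraction $(1+\sqrt{1+\ln D})^2/\ln h$ of $\sum_{j\le k}\rho_j(h)^2$.*

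The guarantees use only shift invariance of the covariance. They therefore also hold for linear projections of any weakly stationary vector time series, which is the setting of [4].

## 4 Worst-Case Texts

### 4.1 From matrices to words

Any finite sequence of lag covariances occurs in some text after scaling. Let $\Gamma^H$ denote the first $H$ block rows and columns of $\Gamma$, and let $PCP'$ denote the sequence $(PC_lP')$.

**Lemma 3.** *Let $C$ be a finitely supported sequence of real $\nu\times\nu$ matrices. For small $\epsilon>0$ there is a text with $\mathcal V\cong\mathbb R^\nu$ such that $\rho_j(H,\mathcal A)$ is $\epsilon(1+O(\epsilon))$ times the $j$th singular value of $\Gamma^H_{PCP}$, where $P$ is the orthogonal projection onto $\mathcal A$. The error is uniform in $j$, $H$ and $\mathcal A$.*

These texts are HMMs, with many more states than the dictionary has dimensions.

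### 4.2 Correlations that dictionaries miss

Let $\|\Gamma_C\|_{[d]}$ be the supremum of $\|\Gamma_{PCP'}\|$ over real orthogonal projections $P,P'$ of rank at most $d$.

**Lemma 4.** *For every $n\ge1$ and $\eta>0$ there is $B$ with the following property. For every $d$, some real sequence $C$ supported on $l<Bd^{n-1}$ satisfies $\|\Gamma_C\|\ge z_n-\eta$ and $\|\Gamma_C\|_{[d]}\le1+\eta$.*

The sequence is built one time scale at a time. Each new scale reinforces the previous canonical pair, through features spread over too many dimensions for a dictionary to hold.

**Lemma 5.** *For all $k\ge1$ and $D,h\ge2$, some real sequence $C$ supported on $l<h$ satisfies $\|\Gamma_C\|_{(k)}^2>k\ln h$, while $\|\Gamma_{PCP}\|_{(k)}\le\sqrt k\,(1+\sqrt{1+\ln D})$ for every orthogonal projection $P$ of rank at most $Dk$.*

### 4.3 Skipping the middle word

Let $\rho^\circ(h,\mathcal A)$ be the top canonical correlation between the $\mathcal A$-valued filters on $[-h,-1]$ and those on $[1,h]$. These are the left and right contexts of [1].

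For well conditioned text our guarantees carry over. Suppose $\kappa^{-1}|x|^2\le\|x\|^2\le\kappa|x|^2$ for all filters. Let $C_l$ be the covariance at lag $l+2$ in an orthonormal basis of $\mathcal V$, for $l<4h$. Then $\rho^\circ(H,\mathcal A)$ is within a factor $\kappa$ of $\|\Gamma^H_{PCP}\|$ for $H\le2h$. By Lemma 3 and Definition 2, the retained fraction is at least $r(d,h)/\kappa^2$. Without such a condition there is no guarantee.

**Theorem 4.** *For all $H\ge h\ge2$ and $\eta>0$ there is a text with $\rho^\circ(h,\mathcal V)=1$ such that $\rho^\circ(H,\mathcal A)\le\eta$ for every dictionary of dimension less than $h$.*

Dimension $2h$ always preserves the top correlation. So when the middle word is skipped, this trivial dictionary size is optimal in the worst case up to a factor of two.

## 5 Summary and Conclusion

A shared dictionary keeps a substantial part of the past–future correlation of every stationary text. The worst-case fraction has order $\sqrt{\log d/\log h}$, and its exact limits are given by the recursion (1). The guarantee depends on the two contexts being adjacent, which is a reason to attach the current word to one of them.

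Our results concern population covariances and the best dictionary. They do not say that the LR-MVL iteration finds that dictionary, and our construction uses unreduced CCAs. We have not determined the retention when the reduced contexts have length exactly $h$, or whether $K$ can be removed from Theorem 3.

# Supplementary Material

For $n\ge2$ put $c_n=z_n-\sqrt{z_n^2-1}\in(0,1)$. The recursion (1) is equivalent to $z_{n-1}=2\sqrt{z_n^2-1}-z_n$, so
$$z_n-z_{n-1}=2c_n,\qquad2c_nz_n=1+c_n^2.\tag{2}$$
It follows that $z_n^2-z_{n-1}^2=2-2c_n^2$, and hence $z_n^2\sim2n$.

## A Proof of Lemma 1

Decompose the filters on $[-g',0)$ into those on $[-g,0)$ and their orthogonal complement. Do the same with $[0,g')$ and $[0,g)$. In adapted orthonormal bases, the matrix of past–future inner products is
$$X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}.$$
The singular values of $X$ are $\rho_j(g')$, and those of $X_{11}$ are $\rho_j(g)$.

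A future filter $v$ in the second summand is orthogonal to the filters on $M=[0,g)$. So $\langle u,v\rangle$ is unchanged when we subtract from $u$ its projection onto those filters, and this operation is a contraction. The singular values of the second block column are therefore at most $\gamma_j^+$. Likewise those of the second block row are at most $\gamma_j^-$. Two applications of Ky Fan's inequality give (a).

For (b), rescale so that $\delta=1$; the case $\delta=0$ is trivial. The largest eigenvalue of $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ is $\|X\|$. Grouping the two first summands together turns this matrix into $\begin{pmatrix}A&B^T\\B&E\end{pmatrix}$, with $A\preceq z_{n-1}I$ and $BB^T+E^2\preceq I$. By (2) it suffices to show that
$$\begin{pmatrix}2c_nI&-B^T\\-B&z_nI-E\end{pmatrix}\succeq0 .$$
Its Schur complement is at least
$$z_nI-E-\frac{I-E^2}{2c_n}=\frac{(E-c_nI)^2}{2c_n}\succeq0.\qquad\blacksquare$$

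## B Proof of Lemma 2

**Step 1: cuts are bounded.** Let $\Pi_s$ restrict a filter to the times $t<s$, and put $\rho=\rho_1(h)$. Suppose $x$ is supported on $[s-h,s+h)$, with parts $x_-=\Pi_sx$ and $x_+=x-x_-$. Then
$$\|x\|^2\ge\|x_-\|^2+\|x_+\|^2-2\rho\|x_-\|\|x_+\|\ge(1-\rho^2)\|x_\pm\|^2 .$$
On filters supported on $[-h,h)$, apply this twice, using $I-\Pi_s=(I-\Pi_s)(I-\Pi_0)$ for $0\le s<h$ and $\Pi_s=\Pi_s\Pi_0$ for $-h<s<0$. A nontrivial projection in a Hilbert space has the same norm as its complement. Hence, on these filters,
$$\|\Pi_s\|,\ \|I-\Pi_s\|\le K\quad\text{for all }s.\tag{3}$$

**Step 2: a form that detects correlation.** Define the antisymmetric form
$$Q_s(x,y)=\langle\Pi_sx,y\rangle-\langle x,\Pi_sy\rangle .$$
On complex filters, $q_s(x)=2Q_s(\operatorname{Re}x,\operatorname{Im}x)$ is the Hermitian form of $-\mathrm iQ_s$.

Restrict $q_0$ to the complexified $\mathcal A$-valued filters on $[-2h,2h)$. The planes spanned by the canonical pairs are mutually orthogonal and invariant under $\Pi_0$. Their orthogonal complement lies in the kernel of $Q_0$. A pair $(u,v)$ with correlation $\varrho$ gives the orthonormal basis $u$, $v'=(v-\varrho u)/\sqrt{1-\varrho^2}$, with $Q_0(u,v')=\sigma(\varrho)$. So the nonzero eigenvalues of $q_0$ are $\pm\sigma(\rho_j(2h,\mathcal A))$.

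Let $S$ be the supremum in the lemma. If $X\succeq0$ has rank at most $k$ and its range lies in such a space with $\dim\mathcal A\le2mk$, the trace inequality for Hermitian matrices gives
$$\operatorname{tr}(q_0X)\le S\,\|X\|_F.\tag{4}$$

**Step 3: every cut through $M$ sees the partial correlation.** Write $M=[s_1,s_1+g)$, and call $s$ *good* if $s_1\le s\le s_1+g$. Let $(u,v)$ be a canonical pair for a partial correlation $\gamma$. The projection of $v$ onto the filters on $I_-\cup M$ is $\gamma u$. The projection of $u$ onto the filters on $M\cup I_+$ is $\gamma v$.

- If $s$ is good, both $u-\Pi_su$ and $\Pi_sv$ are supported on $M$. Hence $Q_s(u,v)=\gamma$.
- If $s<s_1$, then $Q_s(u,v)=\gamma\langle\Pi_su,u\rangle\ge\gamma(1-K)$ by (3).
- If $s>s_1+g$, then $Q_s(u,v)=\gamma\langle v,v-\Pi_sv\rangle\ge\gamma(1-K)$.

For the top $k$ pairs put $a_j=\sigma(\gamma_j)$ and $x_j=(u_j+\mathrm iv_j')/\sqrt2$, with $v_j'$ formed as in Step 2. Omit indices with $\gamma_j=0$; if none remain, there is nothing to prove. The $x_j$ are orthonormal, and
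$$q_s(x_j)=a_j\ \text{ for good }s,\qquad q_s(x_j)\ge(1-K)a_j\ \text{ for all }s.\tag{5}$$

**Step 4: averaging over cuts gives low dimensional filters.** For $x$ on $[-g',g')$ and $-3g'<s\le3g'$, define a filter $V_sx$ on $[-2g',2g')$ by $(V_sx)_t=x_{t+s}$. If $|s|\le g'$, which includes all good $s$, this is an exact shift and hence an isometry. Otherwise it is a cut followed by a shift, so $\|V_s\|\le K$. In both cases $q_0(V_sx)=q_s(x)$, since both sides vanish when $|s|>g'$.

Let $m'=\min(m,6g')$ and $s_0=s_1+\lfloor g/2\rfloor$. Put
$$p(s)=\frac1{\sqrt{6g'm'}}\sum_{l<m'}e^{2\pi\mathrm il(s-s_0)/(6g')},\qquad\mu_s=|p(s)|^2 .$$
The weights $\mu_s$ sum to $1$ over $-3g'<s\le3g'$. Their total over the $s$ that are not good is at most $\tau$. Indeed, if $m'=6g'$, all the mass is at $s_0$. Otherwise $\mu_s\le3g'/(2m\ell^2)$ at circular distance $\ell$ from $s_0$, and summing over $\ell>\lfloor g/2\rfloor$ on both sides gives at most $6g'/(mg)\le6D/m$. If $m=1$ and $D=2$, the weights are uniform and the good $s$ have mass at least $1/12$.

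For $\theta\in[0,2\pi)$ define $Y_\theta x=\sum_sp(s)e^{\mathrm i\theta s}V_sx$. For $t\in[-2g',2g')$,
$$(Y_\theta x)_t=\sum_{r\in[-g',g')}p(r-t)\,e^{\mathrm i\theta(r-t)}x_r .$$
This is a combination of the $m'$ vectors $\sum_re^{\mathrm i(\theta+2\pi l/(6g'))r}x_r$, which do not depend on $t$. Their real and imaginary parts span a dictionary of dimension at most $2m$, whose complexification contains all values of $Y_\theta x$.

Write $yy^*$ for the rank one operator defined by the inner product. By orthogonality in $\theta$,
$$\bar X:=\sum_ja_j\int(Y_\theta x_j)(Y_\theta x_j)^*\frac{d\theta}{2\pi}=\sum_s\mu_sV_s\Big(\sum_ja_jx_jx_j^*\Big)V_s^* .$$
Put $\beta=1+(K^2-1)\tau$, so that $\sum_s\mu_s\|V_s\|^2\le\beta$. The second expression and (5) give
$$\operatorname{tr}(q_0\bar X)\ge(1-K\tau)\|a\|_2^2,\qquad\|\bar X\|_F\le\beta\|a\|_2,\qquad\operatorname{tr}\bar X\le\beta\sqrt k\,\|a\|_2 .$$

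**Step 5: sampling.** We use Maurey's empirical method [13]. By the first expression, $\bar X/\operatorname{tr}\bar X=\mathbb E\,yy^*$ for a random unit filter $y$ proportional to some $Y_\theta x_j$. Draw $k$ independent copies and put $X=k^{-1}(\operatorname{tr}\bar X)\sum_{j\le k}y_jy_j^*$. Then (4) applies to $X$, we have $\mathbb EX=\bar X$, and
$$\mathbb E\|X\|_F^2=\frac{(\operatorname{tr}\bar X)^2}{k}+\Big(1-\frac1k\Big)\|\bar X\|_F^2\le\Big(2-\frac1k\Big)\beta^2\|a\|_2^2 .$$
Taking expectations in (4) proves the lemma. $\blacksquare$

## C Proof of Lemma 3

Take $\nu+1$ equally likely words and a map $\phi$ from words to $\mathbb R^\nu$ with mean zero and identity covariance. Its coordinates form an orthonormal basis of $\mathcal V$. Choose $b$ with $C_l=0$ for $l\ge b-1$. Draw independent blocks of $b$ words with density
$$1+\epsilon\sum_{1\le s<t\le b}\frac{b}{b-(t-s)}\,\phi(w_s)^TC_{t-s-1}\phi(w_t)$$
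relative to the uniform law. This is a probability density for small $\epsilon$. Concatenate the blocks with a uniformly random offset.

The resulting text is stationary with uniform marginals. Two positions at distance $l+1<b$ share a block with probability $(b-l-1)/b$. Therefore $\mathbb E\,\phi(w_0)\phi(w_{l+1})^T=\epsilon C_l$ for all $l\ge0$. The past–future covariance of $\mathcal A$-valued filters is thus $\epsilon\Gamma^H_{PCP}$, and $\|x\|^2=(1+O(\epsilon))|x|^2$ uniformly over all filters. $\blacksquare$

## D Proof of Lemma 4

We need a peak function of the kind used by Havin [14].

**Fact.** *For each $\eta>0$ there is $B_\eta$ such that every measurable subset $E$ of the circle admits $f\in H^\infty$ with $\operatorname{dist}(f,[0,1])\le\eta$ almost everywhere, $|1-f|\le\eta$ almost everywhere on $E$, and $\|f\|_2\le B_\eta|E|^{1/2}$.*

To prove it, take $F\in H^2$ with boundary real part $1_E$ and $F(0)$ real. Then $\operatorname{Re}F\ge0$ and $\|F\|_2^2\le2|E|$. Put $b=\lceil4/\eta\rceil$ and
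$$f=\frac1b\sum_{j=1}^b\frac{F}{F+2^{-j}} .$$
The $j$th term has modulus at most $\min(1,2^j|F|)$ and is within $1/(2^j|F|)$ of $1$. The distances of the terms from $\{0,1\}$ therefore sum to at most $4$, which gives the first property. The second holds because $|F|\ge1$ on $E$. The third holds because $|f|\le2^b|F|$.

We now use induction on $n$. For $n=1$ take the scalar $C_0=1$. For the step, let $0<\eta<1$, and let $C'$ be a sequence of $\nu\times\nu$ matrices for $n-1$ and $\eta$, supported on $l<g$. We construct $C$ supported on $l<O_\eta(gd)$ with
$$\|\Gamma_C\|\ge z_n-2\eta,\qquad\|\Gamma_C\|_{[d]}\le1+7\eta .$$
This suffices, since $\eta$ is arbitrary.

**Construction.** Let $z'=\|\Gamma_{C'}\|$. It is attained by real unit vectors $u',v'$, which we view as polynomials of degree less than $g$. By the Nehari–Page theorem, $\Gamma_{C'}/z'$ has a symbol $\Psi_0$ with $\|\Psi_0\|_\infty\le1$. Averaging with $\overline{\Psi_0(\bar\zeta)}$ makes its Fourier coefficients real.

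Let $G=\lceil g/\eta\rceil$. Let $\Psi$ be the Fejér mean of $\Psi_0$, with multipliers $(1-|l|/G)_+$. Then $\|\Psi\|_\infty\le1$ and
$$\int u'^T\Psi v'=1-\frac1{z'G}\sum_{i,j}(i+j)\,u_i'^TC'_{i+j}v_j'\ \ge\ 1-\frac{2g}G\ \ge\ 1-2\eta.\tag{6}$$

For an integer $N\ge G$, define the $\nu\times N\nu$ matrix
$$R(\zeta)=N^{-1/2}\,[\zeta^{-N}I,\ \zeta^{-N-1}I,\ \dots,\ \zeta^{-2N+1}I].$$
It satisfies $RR^*=I$ and $\int R^*R=I/N$. Put $c=c_n$, $s=\sqrt{1-c^2}$ and
$$\Phi=\begin{pmatrix}\sum_lC_l'\zeta^{-l}&sR\\sR^T&cR^T\Psi^*R\end{pmatrix}.$$
This is a polynomial in $\zeta^{-1}$ of degree less than $5N$, with real coefficients. Let $C$ be its coefficient sequence.

**The full norm.** The functions $u''=R^*\overline{v'}$ and $v''=R^*\overline{u'}$ are real polynomials in $\zeta$ of unit norm. We have
$$\int u'^TRv''=\int u''^TR^Tv'=1,\qquad u''^TR^T\Psi^*Rv''=\overline{u'^T\Psi v'} .$$
Test $\Gamma_C$ on $(au',bu'')$ and $(av',bv'')$, where $a^2+b^2=1$. By (6), $\|\Gamma_C\|+2\eta$ is at least the largest eigenvalue of $\begin{pmatrix}z_{n-1}&s\\s&c\end{pmatrix}$. That eigenvalue is $z_n$, because (2) gives $(z_n-z_{n-1})(z_n-c)=s^2$.

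**The compressed norm.** Enlarging $P$ and $P'$, we may assume they are block diagonal, $P_1\oplus P_2$ and $P_1'\oplus P_2'$, with each block of rank at most $d$. By the induction hypothesis and the Nehari–Page theorem, $\Gamma_{P_1C'P_1'}$ has a symbol $\Theta$ with $\|\Theta\|_\infty\le1+\eta$.

Let $E$ be the set where $\|RP_2\|>\eta$ or $\|RP_2'\|>\eta$. Since $\int\|RP_2\|_F^2\le d/N$, and likewise for $P_2'$, we have $|E|\le2d/(N\eta^2)$. Take $f$ from the Fact, and put $\Omega=\Theta+cP_1\Psi P_1'$, so that $\|\Omega\|_\infty\le3$. A symbol of $\Gamma_{PCP'}$ is
$$\tilde\Phi+\begin{pmatrix}f\Omega&0\\0&0\end{pmatrix},\qquad\text{where}\quad\tilde\Phi=\begin{pmatrix}\Theta-f\Omega&sP_1RP_2'\\sP_2R^TP_1'&cP_2R^T\Psi^*RP_2'\end{pmatrix}.$$

On $E$, the matrix $\tilde\Phi$ is within $3\eta$ of
$$\begin{pmatrix}P_1&0\\0&P_2R^T\end{pmatrix}\begin{pmatrix}-c\Psi&sI\\sI&c\Psi^*\end{pmatrix}\begin{pmatrix}P_1'&0\\0&RP_2'\end{pmatrix}.$$
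All three factors are contractions. For the middle factor $U$, this holds because $U^*U=\operatorname{diag}(c^2\Psi^*\Psi+s^2I,\ s^2I+c^2\Psi\Psi^*)$.

Off $E$, the upper left block of $\tilde\Phi$ is within $3\eta$ of a convex combination of $\Theta$ and $-cP_1\Psi P_1'$. The other blocks together have norm at most $2\eta$. Combining the two cases, $\|\tilde\Phi\|_\infty\le1+6\eta$.

Finally, $\int\zeta^l\Omega=0$ for $l\ge g$, and the same holds for $f\Omega$ because $f$ is analytic. The Hankel form of $f\Omega$ therefore depends only on the first $g$ coefficients of its arguments. A polynomial of degree less than $g$ satisfies $\|u\|_\infty\le\sqrt g\,\|u\|_2$, so this form has norm at most
$$3\sqrt g\,\|f\|_2\le\frac{3B_\eta}{\eta}\sqrt{\frac{2gd}N}.$$
Choosing $N=O_\eta(gd)$ large enough makes this at most $\eta$. $\blacksquare$

## E Proof of Lemma 5

Take orthonormal vectors $e_{l,a}$ and $f_a$, for $0\le l<h$ and $1\le a\le k$. Put $C_l=(l+1)^{-1/2}\sum_ae_{l,a}f_a^T$.

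The nonzero columns of $\Gamma_C$ are indexed by a block column $j$ and an index $a$. Within each block row they involve distinct basis vectors. They are therefore orthogonal, and remain so when blocks are deleted. The $k$ columns with $j=0$ have squared norm $\sum_{l<h}1/(l+1)>\ln h$, which proves the first claim.

Write $\Gamma_C=\Gamma'+\Gamma''$, where $\Gamma'$ consists of the blocks $(i,j)$ with $D(j+1)\le i+j+1$. Each column of $\Gamma''$ has squared norm at most $\sum_{j+1\le r<D(j+1)}1/r\le1+\ln D$. Hence $\|\Gamma''\|_{(k)}\le\sqrt{k(1+\ln D)}$.

The block $C_l$ occurs at most $(l+1)/D$ times in $\Gamma'$. With $P$ acting blockwise,
$$\|P\Gamma'\|_F^2\le\frac1D\sum_{l,a}\|Pe_{l,a}\|^2\le\frac{\operatorname{rank}P}D\le k .$$
The triangle inequality finishes the proof. $\blacksquare$

## F Proofs of Theorems 1, 2 and 3

The upper bounds follow from Lemma 3 as $\epsilon\to0$. For Theorem 1, use Lemma 4, whose support condition eventually implies $l<h$. For Theorem 2, use Lemma 5 with $k=1$ and $D=d$. For Theorem 3, use Lemma 5 as stated.

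For the lower bounds we add a ridge. This can only decrease the correlations of a dictionary, so lower bounds on them transfer to the original text. Below, $\rho$ is the original value of $\rho_1(h)$, and all other correlations include the ridge. Put $\delta=\sup_{\dim\mathcal A\le d}\rho_1(2h,\mathcal A)$. We use the windows $g_j=\min(h,D^j)$, stopping on reaching $h$. Since $\sigma(x)/x$ is increasing, $\sigma(\gamma)\le L\sigma(\delta)$ with $L\ge1$ implies $\gamma\le L\delta$.

**Theorem 1.** Fix $0<\eta<1$ and choose the ridge so that $\rho_1(h)=(1-\eta)\rho$. Then $K=1/\eta$ is admissible in Lemma 2. Put $m=\lfloor d/2\rfloor$ and $D=\lfloor\eta^3m/6\rfloor$, so that $K^2\tau\le\eta$. Eventually $D\ge2$ and $D^n\ge h$.

Lemma 2 with $k=1$ bounds both partial correlations at every step by $\delta'=\delta(1+\eta)/(1-\eta)$. Since $2g_1\le d$, we also have $\rho_1(g_1)\le\delta\le z_1\delta'$. At most $n-1$ applications of Lemma 1(b) give $(1-\eta)\rho\le z_n\delta'$. Hence, eventually,
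$$r(d,h)\ge\frac{(1-\eta)^2}{(1+\eta)z_n}.$$
Now let $\eta\to0$.

**Theorem 2.** Choose the ridge so that $\rho_1(h)=\rho/5$, and take $K=25/24$. If $d<48$, take $m=1$ and $D=2$. Otherwise take $m=\lfloor d/2\rfloor$ and $D=\lfloor m/12\rfloor$. In both cases $\tau\le11/12$, so $1-K\tau\ge13/288$, and Lemma 2 gives $\gamma_1^\pm\le25\delta$.

Start from $g_0=1$, for which $\rho_1(1)\le\delta$. Lemma 1(a) yields
$$\rho^2/25\le\big(1+1250\lceil\ln h/\ln D\rceil\big)\,\delta^2 .$$
The result follows because $D\le h$ and $\ln D$ is at least a constant multiple of $\ln d$.

**Theorem 3.** The given $K$ is admissible for every ridge. Take $m=\lceil12K^2D\rceil$, so that $2mk\le25K^2Dk$ and $K^2\tau\le1/2$. Let $S$ be the supremum in Lemma 2. That lemma gives $\sum_{j\le k}(\gamma_j^\pm)^2\le18S^2$ at every step. Also $\sum_{j\le k}\rho_j(g_1)^2\le S^2$, since $g_1\le m$. By Lemma 1(a),
$$\sum_{j\le k}\rho_j(h)^2\le36\lceil\ln h/\ln D\rceil\,S^2 .$$
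Now use $\sigma(\rho_j(2h,\mathcal A))^2\le K\rho_j(2h,\mathcal A)^2$ and let the ridge tend to zero. $\blacksquare$

## G Proof of Theorem 4

**A base text.** Let $\xi_j^i$, for $j\in\mathbb Z$ and $1\le i<h$, be independent uniform signs, and put $\xi_j^0=\xi_j^h=0$. Let $\Delta_j^i=\xi_j^i-\xi_j^{i-1}$, and define the word
$$w_t=(\Delta_{t-1}^1,\ \Delta_{t-2}^2,\ \dots,\ \Delta_{t-h}^h).$$
Each sign enters only two adjacent words, so the words before time $0$ are independent of the words after time $0$. The coordinates $e_1,\dots,e_h\in\mathcal V$ of a single word are independent. They satisfy $\sum_ie_i(w_{j+i})=0$ for every $j$.

**Claim.** *In the base text, the values of a nonzero filter with zero variance span at least $h$ dimensions.*

Let $\mathcal H_i$ be the mean-zero functions of $\Delta^i$, viewed as functions of one block $\xi=(\xi^1,\dots,\xi^{h-1})$. This space is spanned by $\Delta^i$ together with, when $1<i<h$, the product $\xi^i\xi^{i-1}$. So the only linear relations among the spaces $\mathcal H_i$ are the multiples of $\sum_i\Delta^i=0$. In particular, every proper subfamily of these spaces is linearly independent.

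Since the coordinates of a word are independent, $\mathcal V=\bigoplus_I\bigotimes_{i\in I}\mathcal H_i$, over nonempty $I\subseteq\{1,\dots,h\}$. The $I$-component of $x_t(w_t)$ lies in the Hoeffding component [15] indexed by the set $T=t-I$ of independent blocks $\xi_j$. If $\sum_tx_t(w_t)=0$, the terms belonging to each $T$ must sum to zero separately.

Suppose $|T|\ge2$. Fewer than $h$ values of $t$ have $t-T\subseteq\{1,\dots,h\}$. Fix $j\in T$. The tensor factors of these terms for block $j$ are the spaces $\mathcal H_{t-j}$, which are linearly independent, so every term vanishes. If instead $T=\{j\}$, the terms are $p_j\Delta_j^i$ for one scalar $p_j$.

Hence $x_t=\sum_ip_{t-i}e_i$ for a finitely supported $p\ne0$. Let $j$ be the least index with $p_j\ne0$. Then $x_{j+i}$ is $p_je_i$ plus a combination of $e_1,\dots,e_{i-1}$, for $1\le i\le h$. These $h$ values are linearly independent, which proves the claim.

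The filters on $[-H,H]$ with $|x|=1$ whose values span fewer than $h$ dimensions form a compact set. By the claim, their variance in the base text is at least some $c>0$.

**The perturbed text.** With probability $1-\epsilon$ use the base text. With probability $\epsilon$ repeat forever a single word $w$, drawn from the same marginal law. The mixture is stationary.

The variables $\sum_ie_i(w_{i-h-1})$ and $\sum_ie_i(w_i)$ belong to the left and right contexts. Both vanish in the base text, and both equal $\sum_ie_i(w)$ in the repeated text. They are therefore equal almost surely and have positive variance, so $\rho^\circ(h,\mathcal V)=1$.

Now let $\dim\mathcal A<h$, and let $u$ and $v$ be $\mathcal A$-valued filters on $[-H,-1]$ and $[1,H]$. Their variances are at least $(1-\epsilon)c|u|^2$ and $(1-\epsilon)c|v|^2$. Their covariance comes only from the repeated text and is at most $\epsilon H|u||v|$. Thus
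$$\rho^\circ(H,\mathcal A)\le\frac{\epsilon H}{(1-\epsilon)c},$$
which is at most $\eta$ for small $\epsilon$. $\blacksquare$
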